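# Dimension and Degree Bound the Error of Maximum Likelihood Poisson Denoising in Algebraic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Photon-limited data are often denoised by maximizing a Poisson likelihood over a low-rank or sparse dictionary model. The standard analysis bounds and quantizes the factors, and loses a logarithmic factor in doing so. This paper avoids both steps. If the candidate rate vectors include the true rates and lie on an irreducible algebraic variety of dimension $q$ and degree $\Delta$, then every global maximizer of the likelihood has expected squared Hellinger error at most $18q+4\log\Delta+27$. The bound does not depend on the number of detectors or the light level, and it requires no minimum rate, maximum rate, identifiability or smoothness. We prove bounds of the same order for the log-likelihood ratio statistic and, using a different estimator, for the expected Kullback–Leibler error. These results also hold for multinomial data. They determine the minimax error of low-rank and sparse dictionary Poisson denoising, up to absolute constants, at every peak rate. We make no claim of computational efficiency.**

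## I. Introduction

In low-light imaging, astronomy and nuclear medicine, a detector records few photons, and its count is well described by a Poisson variable. With $d$ independent detectors and unknown rates $x^*\in\mathbb R_+^d$, the count vector $Y\in\mathbb N_0^d$ has probability mass function (pmf) $f(\cdot|x^*)$, where

$$f(y|x)=\prod_{i\in[d]}\frac{x_i^{y_i}e^{-x_i}}{y_i!}.\tag{1}$$

Poisson denoising is the task of estimating $x^*$ from $Y$. We measure error by the squared Hellinger distance and the Kullback–Leibler (KL) divergence,

$$H^2(x,x')=\sum_i\Big(\sqrt{x_i}-\sqrt{x_i'}\Big)^2,\qquad K(x,x')=\sum_i\Big(x_i\log\frac{x_i}{x_i'}-x_i+x_i'\Big).$$

One always has $H^2\le K$. If all rates are at most $\mathrm X_{\max}$, then also

$$\|x-x'\|_2^2\le4\mathrm X_{\max}H^2(x,x').\tag{2}$$

### A. Exploiting Factorization Structure in Poisson Denoising

Motivated by patch-based methods [2], [3], Soni and Haupt [1] studied rate matrices $\mathbf X^*=\mathbf D^*\mathbf A^*$, where $\mathbf D^*$ is $m\times p$ and $\mathbf A^*$ is $p\times n$ and possibly sparse. They assumed bounds on the entries of all three matrices and maximized a penalized likelihood over a fine grid of factors. The resulting expected squared error is of order at most

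$$\mathrm X_{\max}\big(m(p+1)+\|\mathbf A^*\|_0+n\big)\log\max(m,n),\tag{3}$$

with a constant that depends on the grid. By placing an entrywise overestimate of $\mathbf X^*$ in the grid, they avoided the minimum rate assumed in [4], [5].

They read (3) as saying that the error is essentially the number of degrees of freedom, and that rates near zero carry no extra cost. We ask whether this is literally true for maximum likelihood itself, with no grid and no bounds. Classical asymptotics do not answer the question. Factorization models are singular, the true rates may lie on the boundary, and most detectors may record nothing.

### B. Our Approach

We answer the question for every algebraic model. The only property of a model that we use is the number of linearly independent polynomials of each degree on it.

The log-likelihood is singular at zero rates, but the pmf (1) is an entire function of $x$. We show that within squared Hellinger distance $j$ of any point, it is accurately approximated by its Taylor polynomial of degree $20j$, whatever the light level. The truncated likelihoods of the candidates therefore span a space of controlled dimension. A basis of maximal determinant, chosen from among them, bounds all of them at once. As a result, a variety of dimension $q$ and degree $\Delta$ behaves like a finite list of $\Delta e^{O(q+1)}$ candidates.

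### C. Related Efforts

The grid analysis of [1] rests on [6] and was extended to missing data in [7], with lower bounds in [8]. For sub-Gaussian noise and bounded real-valued factors, the upper and lower bounds of [9] differ by a logarithm. For low-rank Poisson matrices, the efficient estimator of [10] has optimal Frobenius error when the counts are not too small. The efficient estimators of low-rank distributions in [11], [12] are optimal in $\ell_1$ up to logarithms.

General theories bound the error of maximum likelihood through bracketing entropy [13], and that of test-based estimators through metric dimension [14]. Both quantities must then be bounded for the model at hand. The $\rho$-estimators of [15] need only a Vapnik–Chervonenkis (VC) condition, but lose a logarithm of the sample size. The closest results without that loss concern linear models. Compton et al. [16] obtain optimal rates for mixtures of known densities, and Agrawal [17] bounds the likelihood ratio statistic of the full multinomial model. For singular algebraic models, Drton [18] gives the limiting law of that statistic at a fixed true parameter.

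Several of our tools are borrowed. The maximal determinant basis is Auerbach's, and is also called a barycentric spanner [19]. Bounding a supremum by counting polynomials appears in work of Barvinok [20]. Polynomial truncations of Poisson likelihood ratios are used for a different purpose in [21]. Our KL estimator combines a weighted form of Shtarkov's distribution [22] with averaging of predictive distributions, as in [23].

### D. Organization and Notation

Section II states the results and Section III proves them. Section IV discusses their scope, and Section V concludes.

Logarithms are natural, $[d]=\{1,\dots,d\}$, and $\|\mathbf A\|_0$ counts nonzero entries. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants. Expectations are under $x^*$, and $L_x=f(Y|x)/f(Y|x^*)$ is the likelihood ratio.

## II. Main Results

A *model* is a nonempty set $\mathcal X\subseteq\mathbb R_+^d$. Its Hilbert function $h(\ell)$ is the dimension of the space of functions on $\mathcal X$ obtained by restricting real polynomials of degree at most $\ell$. For $q\in\mathbb N_0$ and $\Delta\ge1$, we say that $\mathcal X$ has *type* $(q,\Delta)$ if

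$$h(\ell)\le\Delta\binom{\ell+q}{q}\quad\text{for all }\ell\ge0.\tag{4}$$

Type is inherited by subsets, so arbitrary additional constraints are allowed. It can be found from three rules.

1. A subset of the image of a polynomial map of degree at most $\gamma\ge1$ in $q$ variables has type $(q,\gamma^q)$. Indeed, $h(\ell)\le\binom{\gamma\ell+q}{q}\le\gamma^q\binom{\ell+q}{q}$.
2. A union of $M$ models of type $(q,\Delta)$ has type $(q,M\Delta)$, since $h$ is subadditive under unions.
3. A subset of an irreducible complex variety of dimension $q$ and degree $\Delta$ has type $(q,\Delta)$. This is Chardin's bound on the Hilbert function [24].

Our first result is an oracle inequality for penalized maximum likelihood over such sets.

**Theorem II.1.** *Let $\{\mathcal X_\nu\}$ be a countable family of models of types $(q_\nu,\Delta_\nu)$. Suppose that*

$$\mathrm{pen}(\nu)\ge9q_\nu+2\log\Delta_\nu+2w_\nu,\qquad\sum_\nu e^{-w_\nu}\le1.$$

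*Let $(\hat\nu,\hat x)$ minimize $-\log f(Y|x)+\mathrm{pen}(\nu)$ over all $\nu$ and $x\in\mathcal X_\nu$, to within an additive $\eta\ge0$. Then for every $x^*\in\mathbb R_+^d$,*

$$\mathbb EH^2(\hat x,x^*)\le2\inf_{\nu,\;x\in\mathcal X_\nu}\big\{K(x^*,x)+\mathrm{pen}(\nu)\big\}+27+2\eta.\tag{5}$$

*In particular, if $\hat x$ maximizes the log-likelihood to within $\eta$ over a single model of type $(q,\Delta)$ that contains $x^*$, then*

$$\mathbb EH^2(\hat x,x^*)\le18q+4\log\Delta+27+2\eta.\tag{6}$$

Such estimates exist for every $\eta>0$. As an example, the nonnegative $m\times n$ matrices of rank at most $p$ have type $(q,2^q)$ with $q=p(m+n)$. If $\mathbf X^*$ is one of them, maximum likelihood over this set has expected squared Hellinger error at most $21p(m+n)+27$.

The next result is a finite-sample counterpart of Wilks' theorem. It holds uniformly in $x^*$, including at singular and boundary points.

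**Theorem II.2.** *Let $\mathcal X$ have type $(q,\Delta)$, let $x^*\in\mathbb R_+^d$, and put $\Lambda=\sup_{x\in\mathcal X}\log L_x$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Lambda\le8q+2\log(\Delta/\delta)+12.\tag{7}$$

*Moreover, for $t\ge2(q+1)$,*

$$\mathbb P(\Lambda\ge t)\le9\Delta\Big(\frac{58t}{q+1}\Big)^{q+1}e^{-t}.\tag{8}$$

Thus, if $x^*\in\mathcal X$, the candidates whose log-likelihood is within the right side of (7) of the supremum form a confidence region of level $1-\delta$.

Maximum likelihood can assign rate zero to a detector whose true rate is positive, so its KL error can be infinite. A different estimator attains the order of (6) in this stronger loss.

**Theorem II.3.** *For every model $\mathcal X$ of type $(q,\Delta)$ there is an estimator $\tilde x$, not necessarily valued in $\mathcal X$, such that*

$$\sup_{x^*\in\mathcal X}\mathbb EK(x^*,\tilde x)\le700\,(q+\log\Delta+1).$$

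The same conclusions hold when the total count is fixed.

**Theorem II.4.** *Let $T\ge1$ be an integer, and let $f(\cdot|x)$ be the multinomial pmf with $T$ trials and probabilities $x/T$. If $x^*$ and all candidates have entries summing to $T$, then Theorems II.1–II.3 hold with the same constants.*

We now return to dictionary models. For $p\ge1$ and $1\le s\le np$, let $\mathcal X_{p,s}$ consist of all nonnegative matrices $\mathbf{DA}$ with $\mathbf D\in\mathbb R^{m\times p}$, $\mathbf A\in\mathbb R^{p\times n}$ and $\|\mathbf A\|_0\le s$.

**Corollary II.1.** *Let $\widehat{\mathbf X}$ be the estimate of Theorem II.1 for the models $\mathcal X_{p,s}$, with $\eta=1$ and $\mathrm{pen}(p,s)=12(mp+s)+2s\log(enp/s)$. For every nonnegative $\mathbf X^*$,*

$$\mathbb EH^2(\widehat{\mathbf X},\mathbf X^*)\le\inf_{p,\,s,\;\mathbf X\in\mathcal X_{p,s}}\Big\{2K(\mathbf X^*,\mathbf X)+24(mp+s)+4s\log\frac{enp}{s}\Big\}+29.$$

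If the entries of $\mathbf X^*$ are at most $\mathrm X_{\max}$, clipping $\widehat{\mathbf X}$ at that level and applying (2) strengthens (3). The factors need not be bounded, and neither $p$ nor $s$ need be known. The remaining logarithm pays for the support of $\mathbf A$, and the next result shows that it is needed.

For $1\le k\le p$ and $0<\mathrm X_{\max}\le\infty$, let $\mathcal M$ consist of the nonnegative $m\times n$ matrices $\mathbf{DA}$ with entries at most $\mathrm X_{\max}$, where $\mathbf D$ has $p$ columns and each column of $\mathbf A$ has at most $k$ nonzeros. Put

$$r=\min\{mn,\ mp+nk\log(ep/k)\},\qquad R=\min\{r,\ mn\mathrm X_{\max}\}.$$

**Corollary II.2.** *In the Poisson model, with infima taken over all estimators,*

$$\inf_{\widehat{\mathbf X}}\sup_{\mathbf X^*\in\mathcal M}\mathbb EH^2(\widehat{\mathbf X},\mathbf X^*)\ \asymp\ \inf_{\widehat{\mathbf X}}\sup_{\mathbf X^*\in\mathcal M}\mathbb EK(\mathbf X^*,\widehat{\mathbf X})\ \asymp\ R.$$

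*If $\mathrm X_{\max}<\infty$, the minimax value of $\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2$ is $\asymp\mathrm X_{\max}R$. Maximizing the log-likelihood over $\mathcal M$ to within $1$ attains the Hellinger and Frobenius rates. The same statements hold if both factors are required to be nonnegative.*

The low-rank model is the case $k=p\le\min(m,n)$, for which $r\asymp p(m+n)$.

## III. Proofs of Main Results

For $0<\zeta<1$, put $G(\zeta)=\sum_{\ell\ge0}h(\ell)\zeta^\ell$. For a model of type $(q,\Delta)$,

$$1\le G(\zeta)\le\Delta(1-\zeta)^{-(q+1)}.\tag{9}$$

The following maximal inequality is the core of the paper. Its proof uses three lemmata from Section III-G.

**Lemma III.1.** *Let $\mathcal X$ have type $(q,\Delta)$ and let $x^*\in\mathbb R_+^d$. If $\alpha\ge1/2$, $\beta\ge0$ and $\epsilon=1-\alpha-\beta>0$, then*

$$\mathbb E\sup_{x\in\mathcal X}L_x^\alpha\,e^{\beta H^2(x,x^*)}\le9\,G(e^{-\epsilon/20})\le9\Delta\Big(\frac{21}{\epsilon}\Big)^{q+1}.$$

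*Proof:* Put $\zeta=e^{-\epsilon/20}$, and note that $\epsilon,\beta\le1/2$. For integers $j\ge1$, consider the nonempty shells

$$\mathcal S_j=\{x\in\mathcal X:\ j-1\le H^2(x,x^*)<j\}.$$

Let $P_\ell(x,y)$ be the term of degree $\ell$ in the Taylor series of $x\mapsto f(y|x)$ about $x^*$. For $x\in\mathcal S_j$, write $L_x=U_x+V_x$, where

$$U_x=\sum_{\ell\le20j}\frac{P_\ell(x,Y)}{f(Y|x^*)},\qquad V_x=\sum_{\ell>20j}\frac{P_\ell(x,Y)}{f(Y|x^*)}.$$

Lemma III.3 gives

$$\mathbb E\frac{|P_\ell(x,Y)|}{f(Y|x^*)}\le2^{-\ell}e^{12j}\qquad(x\in\mathcal S_j).\tag{10}$$

We first treat the polynomial part. By (10), $\mathbb E|V_x|\le2^{-20j}e^{12j}\le e^{-j}$. Subadditivity of $u\mapsto u^\alpha$, Jensen's inequality and Lemma III.4 yield

$$\mathbb E|U_x|^\alpha\le\mathbb EL_x^\alpha+(\mathbb E|V_x|)^\alpha\le e^{-(1-\alpha)(j-1)}+e^{-\alpha j}\le3e^{-(1-\alpha)j}.$$

Since $U_x$ is a polynomial in $x$ of degree at most $20j$, Lemma III.2 gives

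$$\mathbb E\sup_{x\in\mathcal S_j}|U_x|^\alpha\le3h(20j)\,e^{-(1-\alpha)j}.\tag{11}$$

For the remainder, apply Lemma III.2 with exponent one to each Taylor term. By (10) and $2\zeta>1$,

$$\mathbb E\sup_{x\in\mathcal S_j}|V_x|\le e^{12j}\sum_{\ell>20j}h(\ell)2^{-\ell}\le e^{12j}(2\zeta)^{-20j}G(\zeta)\le e^{-4j/3}G(\zeta).$$

The last step uses $20\log2-\tfrac12-12>\tfrac43$. Since $G(\zeta)\ge1$ and $1/2\le\alpha<1$, Jensen's inequality gives

$$\mathbb E\sup_{x\in\mathcal S_j}|V_x|^\alpha\le e^{-2j/3}G(\zeta).\tag{12}$$

Add (11) and (12), multiply by $e^{\beta j}$, and sum over $j$. The expectation in the lemma is then at most

$$3\sum_{j\ge1}h(20j)\zeta^{20j}+G(\zeta)\sum_{j\ge1}e^{-j/6}\le9G(\zeta).$$

The second inequality follows from (9), because $(1-\zeta)^{-1}\le1+20/\epsilon\le21/\epsilon$. ∎

### A. Proof of Theorem II.1

Define

$$W=\sup_\nu\sup_{x\in\mathcal X_\nu}L_x^{1/2}\exp\Big(\tfrac14H^2(x,x^*)-\tfrac12\mathrm{pen}(\nu)\Big).$$

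Apply Lemma III.1 with $\alpha=1/2$ and $\beta=\epsilon=1/4$. Since $84<e^{9/2}$,

$$\mathbb EW\le\sum_\nu9\Delta_\nu\,84^{q_\nu+1}e^{-\mathrm{pen}(\nu)/2}\le756.$$

Fix $\nu$ and $x\in\mathcal X_\nu$ with $K(x^*,x)<\infty$. If no such pair exists, (5) is trivial. By the definition of the estimate,

$$\log L_{\hat x}-\mathrm{pen}(\hat\nu)\ge\log L_x-\mathrm{pen}(\nu)-\eta.$$

Evaluating the expression that defines $W$ at $(\hat\nu,\hat x)$ therefore gives

$$H^2(\hat x,x^*)\le4\log W-2\log L_x+2\,\mathrm{pen}(\nu)+2\eta.$$

Now $-\mathbb E\log L_x=K(x^*,x)$ and $4\,\mathbb E\log W\le4\log756<27$, which proves (5). For (6), take one model with $w=0$ and $\mathrm{pen}=9q+2\log\Delta$, and set $x=x^*$. ∎

### B. Proof of Theorem II.2

Lemma III.1 with $\beta=0$ and Markov's inequality give

$$\mathbb P(\Lambda\ge t)\le9\Delta(21/\epsilon)^{q+1}e^{-(1-\epsilon)t}\qquad(0<\epsilon\le1/2).$$

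For (7), take $\epsilon=1/2$ and use $2\log42<8$ and $2\log378<12$. For (8), take $\epsilon=(q+1)/t$ and use $21e<58$. ∎

### C. Proof of Theorem II.3

Assign each photon to one of two groups by a fair coin. This gives independent Poisson vectors $Y'$ and $Y''$, both with rates $a=x^*/2$. The model $\mathcal X/2$ has type $(q,\Delta)$. Let $b$ maximize the log-likelihood of $Y'$ over $\mathcal X/2$ to within $1$. By (6),

$$\mathbb EH^2(a,b)\le18q+4\log\Delta+29.\tag{13}$$

We condition on $Y'$ until the last step.

*A pmf close to the truth.* Put

$$\Phi(y)=\sup_{x\in\mathcal X/2}f(y|x)\,e^{-12H^2(x,b)}.$$

Expand $f(y|x)$ about $b$. Apply Lemma III.2 to each Taylor term, with counting measure, exponent one and weight $e^{-12H^2(x,b)}$. By Lemma III.3,

$$\sum_y\Phi(y)\le\sum_\ell h(\ell)2^{-\ell}\le\Delta2^{q+1}.$$

Let $Q=\Phi/\sum_y\Phi(y)$. Since $\Phi(y)\ge f(y|a)e^{-12H^2(a,b)}$,

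$$\mathrm{KL}\big(f(\cdot|a)\,\|\,Q\big)\le\Gamma:=12H^2(a,b)+\log(\Delta2^{q+1}).\tag{14}$$

*Conversion to a rate vector.* For $u\ge1$, define a law $Q_u$ on $[d]^u$ as follows: draw $y$ from $Q$ conditioned on having total $u$, and list the detector labels of its photons in uniformly random order. Conditional laws that are undefined may be chosen arbitrarily. Let $I_1,\dots,I_N$ be the labels of the photons of $Y''$, in uniformly random order. Define

$$\tilde\pi(i)=\frac1{N+1}\sum_{t=0}^NQ_{N+1}(\text{label }t+1\text{ is }i\mid I_1,\dots,I_t),\qquad\tilde a=(N+1)\tilde\pi.$$

We claim that $\mathbb EK(a,\tilde a)\le\Gamma+1$. If $a=0$, then $K(a,\tilde a)=1$ and the claim holds. Otherwise write $a=\mu\pi$ with $\mu=\sum_ia_i$. Then $N$ is Poisson with mean $\mu$, and given $N$ the labels are independent with law $\pi$.

Put $\kappa_u=\mathrm{KL}(\pi^{\otimes u}\|Q_u)$. The chain rule and (14) give $\sum_{u\ge1}\mathbb P(N=u)\kappa_u\le\Gamma$. Convexity and the chain rule give

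$$\mathbb E\big[\mathrm{KL}(\pi\|\tilde\pi)\,\big|\,N\big]\le\frac{\kappa_{N+1}}{N+1}.$$

Next,

$$K(a,\tilde a)=\mu\,\mathrm{KL}(\pi\|\tilde\pi)+\mu\log\frac\mu{N+1}+(N+1-\mu).$$

The identity $\mu\,\mathbb P(N=u)/(u+1)=\mathbb P(N=u+1)$ shows that the first term has expectation at most $\Gamma$. It also gives $\mathbb E[\mu/(N+1)]\le1$, so the second term has nonpositive expectation by Jensen's inequality. The third has expectation one. This proves the claim.

Finally, put $\tilde x=2\tilde a$ and average over $Y'$. By (13),

$$\mathbb EK(x^*,\tilde x)\le2(\mathbb E\Gamma+1)\le434q+98\log\Delta+700.$$

Since $K$ is convex in its second argument, averaging $\tilde x$ over the coins and the ordering gives a nonrandomized estimator with the same bound. ∎

### D. Proof of Theorem II.4

Lemmas III.3 and III.4 are proved below for both sampling schemes, and $-\mathbb E\log L_x=K(x^*,x)$ in both. Hence Lemma III.1 and Theorems II.1 and II.2 carry over unchanged.

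For Theorem II.3, let $T'=\lceil T/2\rceil$, $\pi=x^*/T$ and $a=T'\pi$, and order the observations at random. Construct $b$ and $Q$ from the first $T'$ observations, using the model $(T'/T)\mathcal X$. Then (13) and (14) hold. At least $T'-1$ observations remain, which suffices to evaluate the $T'$ predictive distributions of $Q_{T'}$. Their average $\tilde\pi$ satisfies $\mathbb E\,\mathrm{KL}(\pi\|\tilde\pi)\le\mathbb E\Gamma/T'$. Thus $\mathbb EK(x^*,T\tilde\pi)\le2\,\mathbb E\Gamma$. ∎

### E. Proof of Corollary II.1

Once the support of $\mathbf A$ is confined to $s$ fixed positions, $\mathbf{DA}$ is a quadratic map of $q=mp+s$ variables. Hence $\mathcal X_{p,s}$ has type $\big(q,\binom{np}s2^q\big)$. Take $w_{p,s}=(p+s)\log2\le q\log2$, so that $\sum e^{-w_{p,s}}\le1$. Since $9+4\log2<12$ and $\binom{np}s\le(enp/s)^s$, the stated penalty satisfies the condition of Theorem II.1. ∎

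### F. Proof of Corollary II.2

Write $B=\mathrm X_{\max}$.

*Upper bounds.* The model $\mathcal M$ has type $\big(q,\binom pk^n2^q\big)$ with $q=mp+nk$. It also has type $(mn,1)$. Theorems II.1 and II.3 therefore give Hellinger and KL errors $O(r)$. When $B<\infty$, any two members of $\mathcal M$ satisfy $H^2\le mnB$, and the estimate with all entries equal to $B$ has KL error at most $mnB$. The Frobenius bound follows from (2).

*Lower bounds.* We may assume $B<\infty$, since the case $B=\infty$ follows from $B=1$. Put

$$t=\max\{1,\lfloor\log_2(p/k)\rfloor\},\qquad m'=\min(m,kt),\qquad n'=\min(n,p).$$

We describe two systems of disjoint, equally sized *cells* of matrix entries. In either system, fix $B'\in[0,B]$ and consider the matrices that vanish outside the cells and are constant on each cell, with value $B$ or $B'$. We check that all of them lie in $\mathcal M$ and have nonnegative factors.

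In the first system, choose $n'$ disjoint groups of $\lfloor n/n'\rfloor$ columns, and let a cell be one row within one group. The matrices have at most $p$ distinct nonzero columns, which serve as the columns of $\mathbf D$.

In the second, choose $m'$ disjoint groups of $\lfloor m/m'\rfloor$ rows, and let a cell be one column within one group. If $t=1$, use the $m'\le k$ group indicators as columns of $\mathbf D$. If $t\ge2$, divide the groups into at most $k$ batches of at most $t$ groups, and include one column of $\mathbf D$ for each $\{B,B'\}$-valued pattern on each batch. This uses at most $k2^t\le p$ columns, and each column of the matrix is a sum of at most $k$ of them.

Use the system with more cells, so that there are $J=\max(mn',m'n)$ cells. Since $\log(ep/k)\le3t$, we have $r\le mn'+3m'n\le4J$. Each cell has $g\ge mn/(2J)$ entries. Set

$$\tau=\min(1,gB),\qquad\sqrt{B'}=\sqrt B-\sqrt{\tau/g}.$$

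Changing one cell then moves the matrix by $\tau$ in $H^2$, and by at least $B\tau$ in squared Frobenius norm. The corresponding pmfs $f_0,f_1$ satisfy

$$\sum_y\min(f_0,f_1)\ge\frac12\Big(\sum_y\sqrt{f_0f_1}\Big)^2=\frac{e^{-\tau}}2\ge\frac1{2e}.$$

Give the cells independent, uniformly random values in $\{B,B'\}$. On a given cell, the squared Hellinger errors of any estimate against the two possible values sum to at least $\tau/2$. Conditioning on the other cells, the expected error on this cell is at least $\frac12\cdot\frac\tau2\cdot\frac1{2e}$. The total is at least $J\tau/(8e)\ge R/(32e)$. The same argument gives $BR/(32e)$ in squared Frobenius norm, and $K\ge H^2$ gives the KL bound. ∎

### G. Useful Lemmata

**Lemma III.2.** *Let $\omega$ be a measure on a countable set, let $0<\alpha\le1$, and let $\mathcal S\subseteq\mathcal X$. Suppose that $g(x,y)=c(x)P(x,y)$, where $c$ is any real function and each $P(\cdot,y)$ is a real polynomial of degree at most $\ell$. Then*

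$$\int\sup_{x\in\mathcal S}|g(x,y)|^\alpha\,d\omega(y)\le h(\ell)\sup_{x\in\mathcal S}\int|g(x,y)|^\alpha\,d\omega(y).$$

*Proof:* Since $y$ ranges over a countable set, one countable subset of $\mathcal S$ gives the same supremum for every $y$. By monotone convergence we may assume that $\mathcal S$ is finite.

Expand each $P(\cdot,y)$ in a basis of the restricted polynomials. This shows that the functions $g(x,\cdot)$, $x\in\mathcal S$, span a space of dimension $v\le h(\ell)$. The case $v=0$ is trivial. Otherwise, fix coordinates on that space and choose $x_1,\dots,x_v\in\mathcal S$ to maximize the absolute determinant of $g(x_1,\cdot),\dots,g(x_v,\cdot)$. By Cramer's rule, every $g(x,\cdot)$ is a linear combination of these functions with coefficients in $[-1,1]$. Hence

$$|g(x,y)|^\alpha\le\sum_{i=1}^v|g(x_i,y)|^\alpha\qquad\text{for all }x\in\mathcal S\text{ and all }y.\tag{15}$$

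Taking the supremum and integrating proves the lemma. ∎

The last two lemmata hold for the Poisson pmf, and for the multinomial pmf when the vectors involved have entries summing to $T$.

**Lemma III.3.** *Let $b,x\in\mathbb R_+^d$, and let $P_\ell(x,y)$ be the term of degree $\ell$ in the Taylor series of the entire function $x\mapsto f(y|x)$ about $b$. Then*

$$\sum_y|P_\ell(x,y)|\le2^{-\ell}e^{12H^2(x,b)}.$$

*Proof:* For $z\in\mathbb C$, put $w=(1-z)b+zx$, so that $f(y|w)=\sum_\ell z^\ell P_\ell(x,y)$. Let $\psi(u)=|u|-\operatorname{Re}u$. In the Poisson case,

$$\sum_y|f(y|w)|=\exp\sum_i\psi(w_i).$$

In the multinomial case the left side equals $(\sum_i|w_i|/T)^T$. This is at most $\exp(\sum_i|w_i|-T)$, which is the right side because $\sum_iw_i=T$.

Put $e_i=\sqrt{x_i}-\sqrt{b_i}$. Direct expansion gives

$$w_i=\big(\sqrt{b_i}+ze_i\big)^2+z(1-z)e_i^2.$$

The function $\psi$ is subadditive and positively homogeneous, and $\psi(u^2)=2(\operatorname{Im}u)^2$. Therefore

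$$\psi(w_i)\le\Big(2(\operatorname{Im}z)^2+\psi\big(z(1-z)\big)\Big)e_i^2=\big(|z|^2+|z||1-z|-\operatorname{Re}z\big)e_i^2.$$

On the circle $|z|=2$ this is at most $12e_i^2$, so $\sum_y|f(y|w)|\le e^{12H^2(x,b)}$ there. Apply Cauchy's coefficient formula on this circle and sum over $y$. ∎

**Lemma III.4.** *For $1/2\le\alpha<1$, we have $\mathbb EL_x^\alpha\le e^{-(1-\alpha)H^2(x,x^*)}$.*

*Proof:* Write $b=x^*$. In the Poisson case,

$$\mathbb EL_x^\alpha=\exp\sum_i\big(x_i^\alpha b_i^{1-\alpha}-\alpha x_i-(1-\alpha)b_i\big).$$

In the multinomial case the expectation is $(\sum_ix_i^\alpha b_i^{1-\alpha}/T)^T$, which is at most the same expression. The weighted arithmetic–geometric mean inequality gives

$$x_i^\alpha b_i^{1-\alpha}\le(2\alpha-1)x_i+(2-2\alpha)\sqrt{x_ib_i}=\alpha x_i+(1-\alpha)b_i-(1-\alpha)\big(\sqrt{x_i}-\sqrt{b_i}\big)^2,$$

and the result follows. ∎

## IV. Discussion

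Like the argument of [1], ours handles small rates by overestimation. There, one grid point overestimates the true rates at every detector. In (15), a few members of the model jointly overestimate the truncated likelihood of every member of a shell, at every possible observation. No candidate is rounded, so no grid resolution enters the bound.

A VC condition could not replace (4). Consider the $d$ vectors with one rate equal to zero and all others equal to $\lambda=\frac12\log d$. Their subgraphs form a class of VC dimension one. Under the uniform prior, the posterior for the dark detector is uniform over the detectors that record nothing, of which there are about $\sqrt d$. Every estimator therefore has expected squared Hellinger error at least $(1-o(1))\lambda$ as $d\to\infty$.

The dependence on $q$ and $\Delta$ is also optimal up to constants. The model $\mathbb R_+^q\times\{0,1\}^{\lfloor\log_2\Delta\rfloor}$ has type $(q,\Delta)$. The two-point argument of Section III-F gives it minimax error at least $(q+\lfloor\log_2\Delta\rfloor)/(8e)$.

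Other correctly specified models require only a count of parameters.

- Clustering $n$ patches into $c$ unknown groups, each of rank at most $p$, gives Hellinger error $O(cmp+np+n\log c)$ for joint maximum likelihood. This includes the cost of the clustering.
- Nonnegative $m_1\times\dots\times m_\gamma$ tensors that are sums of $p$ real rank-one terms give error $O\big(p\sum_im_i\log(2\gamma)\big)$.
- From $T$ draws of an $m\times n$ probability matrix of rank at most $p$, maximum likelihood has expected $\ell_1$ error at most $2\sqrt{(21p(m+n)+27)/T}$. This follows from Theorem II.4 and the Cauchy–Schwarz inequality. It removes the logarithmic factors from the upper bounds of [11], [12], although their estimators are efficient.

The results have three limitations. The bounds for maximum likelihood concern global or nearly global maximizers, and say nothing about poor local optima. Theorem II.3 holds in expectation and assumes that the model contains the truth. Finally, we follow [1] in factoring the rates themselves. The implementations in [2], [3] factor the log-rates, and rule 1 does not apply to that parameterization.

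## V. Conclusions

For Poisson and multinomial data, the dimension and degree of a correctly specified algebraic model bound the Hellinger error of maximum likelihood, the likelihood ratio statistic, and the minimax KL error. The bounds are uniform in the number of detectors and the light level. For the low-rank and sparse dictionary models of Corollary II.2, they give the minimax rates up to absolute constants. We have not determined the best constants in the likelihood ratio bound, or whether the KL guarantee extends to misspecified models.
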